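# Selecting Computations Against an Opponent: A Scaling Law for Pearl's Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A game-playing program must decide which positions to examine. Metalevel decision theory usually treats this as a problem about a single move. In this paper we treat it for a whole game between two players who both select their computations adaptively. The setting is Pearl's game: a $b$-ary tree whose leaves are independent wins and losses at the critical probability, where a computation privately reveals one leaf. Suppose the players have hard budgets $N\ge M$ and the tree is deep enough for these budgets. We prove that under optimal metalevel play the weaker player wins with probability $(M/N)^\gamma$, up to factors polylogarithmic in $N/M$. Here $\gamma=\ln b/(2\ln R)$, and $R$ is the branching factor of alpha–beta search. Elo rating is therefore linear in the logarithm of the budget, to leading order, with an explicit slope. The law holds for budgets per game, per move, and per move with carry-over, and it is attained by a policy that does not know the opponent's budget. This policy sets traps in lost positions. If it instead chooses at random among moves that all lose in theory, its exponent falls to $1/2$. The main tool is a multiplicative bound on the value of information in game trees.

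## 1 Introduction

Programs that compute more play better, and the improvement is remarkably regular. Thompson (1982) found chess ratings to grow roughly linearly with search depth. Ratings roughly linear in the logarithm of computing resources have since been reported for trained board-game agents (Jones, 2021; Neumann and Gros, 2022) and across the history of computer Go (Thompson et al., 2022). These are measurements of particular programs. In this paper we ask what computation is worth when *both* players spend it as well as possible, and we answer the question for the classical random model of a game tree.

Deciding how to spend computation is the *metalevel* decision problem (Russell and Wefald, 1991). Hay et al. (2012) formulated it for Monte Carlo sampling as a Bayesian selection problem, in which samples are taken in order to choose one action of high utility. Later work on trees has likewise concentrated on the choice of one move at the root (Kaufmann and Koolen, 2017; Sezener and Dayan, 2020; Tuisov, 2026). In their Go experiments, however, Hay et al. measured something different: the winning rate over whole games, against an opponent who also has a limited number of samples. There, a sample can be reused at later moves and unused samples can be saved. They left open both a theory of this future value of information and the extension of their analysis to trees.

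A separate line of work concerns the cost of *solving* a game. For trees with independent leaves, Pearl (1980, 1982) showed that depth-first search examines about $R^h$ leaves of a tree of height $h$, for an explicit $R$. Tarsi (1983) proved that no exact algorithm does better. These results do not determine how well one can play without solving. A player may gamble on a promising line, prepare for positions many moves ahead, or draw inferences from the opponent's moves. It may also exploit the opponent's fallibility, as proposed by Reibman and Ballard (1983) and Jansen (1992).

We allow all of these, and determine the value of the resulting game up to logarithmic factors. With budgets $N\ge M$, the weaker player wins with probability about
$$
(M/N)^{\gamma},\qquad \gamma=\frac{\ln b}{2\ln R}\in\left(\tfrac12,\tfrac34\right).
$$
We know of no earlier proof of such a law for optimal adaptive players in a game-tree model.

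The exponent has a simple interpretation. The stronger player can solve the game about $2m=\log_R(N/M)$ plies before the weaker one can. With constant probability it then finds that it is lost, but its opponent still has $m$ moves to guess. In a typical position a guess preserves the win with probability $1/R$, which suggests an upset rate of $R^{-m}=(M/N)^{1/2}$. The stronger player can do better by steering toward positions in which only one of the $b$ moves wins. This gives $b^{-m}=(M/N)^\gamma$.

The difficulty is to show that the weaker player really has to guess. An upset is a rare event, so we need to control how much sampling can *multiply* the probability of a rare event. We must also allow for the information that the stronger player gives away by steering.

Section 2 defines the metalevel game and states the law. Section 3 proves the multiplicative bound on the value of information. Section 4 constructs the trapping policy, and Section 5 proves its guarantees. Section 6 shows that the exponent falls to $1/2$ when the traps are removed.

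## 2 On optimal policies for play

Fix an integer $b\ge2$. Let $q\in(1/2,1)$ solve $q^b=1-q$, put $p=1-q$, and define
$$
R=\frac qp=q^{1-b}=1+q+\dots+q^{b-1},\qquad \gamma=\frac{\ln b}{2\ln R}.
$$
Throughout, $C$ and $\delta$ denote positive constants that depend only on $b$ and may change from line to line.

**Definition 1.** **Pearl's game** is played on the complete $b$-ary tree of height $h$, with the leaves at height $0$. Starting from the root, players A and B alternately move to a child of the current node. Either player may be the first to move. Each leaf is independently labelled a **win** with probability $q$ and a **loss** otherwise, for the player whose turn it would be there. The **value** of an internal node is a win if some child is a loss, and a loss otherwise.

Since $1-q^b=q$, every node is a win with probability $q$. This is the critical case: for any other leaf probability, the value of a deep tree is nearly certain in advance (Pearl, 1980). We write $x$ for the leaf labels and $x^w$ for the labels below a node $w$.

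**Lemma 2.** *We have $R\ge(1+\sqrt5)/2$ and $R<b<R^{3/2}$, so $1/2<\gamma<3/4$. Redrawing the label of one leaf changes the value of its ancestor at height $i$ with probability $2pqR^{-i}\le R^{-i}$.*

*Proof.* The root $q$, and hence $R$, increases with $b$. For $b=2$ we have $R=(1+\sqrt5)/2$. The geometric sum shows that $R<b$. Since $\ln(1+y)>2y/(2+y)$ for $y>0$,
$$
b=\frac{\ln(1+R)}{\ln(1+1/R)}<(R+\tfrac12)\ln(1+R).
$$
It remains to see that $f(t)=t^{3/2}/(t+\frac12)-\ln(1+t)$ is positive at $R$. At the golden ratio, $f>0.971-0.963>0$. For $t\ge1$, using $\sqrt t\ge 2t/(1+t)$,
$$
f'(t)=\frac{\sqrt t\,(t+\frac32)}{2(t+\frac12)^2}-\frac1{1+t}\ \ge\ \frac1{1+t}\left(\frac{t(t+\frac32)}{(t+\frac12)^2}-1\right)>0.
$$
For the last claim, the label changes with probability $2pq$. A change passes from a node to its parent exactly when all its siblings are wins, which has probability $q^{b-1}=1/R$. ∎

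**Definition 3.** In the **metalevel game**, the labels are hidden. Before each of its moves, a player may take **samples**, each of which reveals the label of a leaf of its choice. A player sees all moves and remembers its own samples, but observes nothing of the opponent's sampling. A **policy** is any randomized adaptive rule for sampling and moving. A **budget** $N\ge1$ is enforced by one of three **time controls**:

1. at most $N$ samples in the game;
2. at most $N$ samples per move;
3. $N$ new samples per move, with unused samples carried forward.

A rollout reveals one leaf, so Monte Carlo tree search with any selection rule and any amount of tree reuse is a policy. So is alpha–beta search. Deciding what to sample is free. The third time control is the redistribution scheme of Hay et al. (2012).

The metalevel game is finite and zero-sum. It therefore has a value $V(N,M)$, the probability that A wins under optimal play when A has budget $N$ and B has budget $M$. We write
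$$
\ell=2+|\ln(N/M)|.
$$

**Theorem 4.** *For each $N\ge1$ there is a policy $\sigma_N$ that takes at most $N$ samples in the game, all at turns of height at most $\log_RN$, with the following property. Let $M\ge1$ and $h\ge\log_R\max(N,M)$. Against every opponent that takes at most $M$ samples per move:*

*(a) if $N\ge M$, then $\sigma_N$ loses with probability at most $\ell^{C}(M/N)^\gamma$;*

*(b) if $N\le M$, then $\sigma_N$ wins with probability at least $\ell^{-C}(N/M)^\gamma$.*

The policy does not depend on $M$, and the error factors depend only on $b$ and the ratio of the budgets. We prove the theorem in Section 5. Its two parts match, which gives the scaling law.

**Corollary 5.** *Under time control 1 or 2, assume $h\ge\log_R\max(N,M)$. Under time control 3, assume $h\ge4$ and $h\ge2\log_R(h\max(N,M))$. Then*
$$
\left|\ln\frac{V(N,M)}{1-V(N,M)}-\gamma\ln\frac NM\right|\le C\ln\ell .
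$$

*Proof.* By symmetry assume $r=N/M\ge1$. Under controls 1 and 2, apply Theorem 4(a) to A and Theorem 4(b) to B. This gives
$$
\ell^{-C}r^{-\gamma}\le1-V\le\ell^Cr^{-\gamma}.
$$
A may also use $\sigma_M$, so part (b) with equal budgets gives $V\ge\delta$. The claim follows.

Under control 3, a player with budget $L\in\{N,M\}$ has received at least $\lfloor h/4\rfloor L\ge hL/8$ samples by any turn of height at most $h/2$. It can therefore use $\sigma_{\lfloor h/4\rfloor L}$, and it never takes more than $hL$ samples on one move. The same three applications of Theorem 4 go through with the ratios changed by a factor of at most $8$. (For $r<8$ the upper bound on $1-V$ is trivial.) ∎

The Elo difference between the players is by definition $400\log_{10}(V/(1-V))$. Its asymptotic slope is thus $400\gamma\log_{10}2$ points per doubling of the budget ratio. The slope varies little with $b$ over a wide range:

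| $b$ | 2 | 3 | 10 | 35 | 250 |
|---|---|---|---|---|---|
| $R$ | 1.62 | 2.15 | 5.06 | 12.8 | 60.3 |
| $\gamma$ | 0.720 | 0.719 | 0.710 | 0.697 | 0.674 |
| Elo per doubling | 87 | 87 | 85 | 84 | 81 |

## 3 Upper bounds on value of information

A **state** $s$ is a set of sampled leaves together with their labels. We write $\mathbb E[\,\cdot\mid s]$ for the expectation in which these labels are fixed and the others are drawn from the prior.

**Definition 6.** A **feature** of height $j$ is a function $F$ from the labellings of a tree of height $j$ to $\mathbb R^d$. It has **influence** at most $\iota>0$ if, for every leaf, redrawing that leaf changes $F$ by at most $\iota$ in expected $\ell_1$ norm. For a node $w$ of height $j$, the **shift** of $F$ at $w$ is
$$
g_w(s)=\big\|\,\mathbb E[F(x^w)\mid s]-\mathbb EF\,\big\|_1 .
$$

Our starting point is a form of the inequality of O'Donnell, Saks, Schramm and Servedio (2005). We include their hybrid argument for completeness.

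**Lemma 7.** *If a sampling rule starts from the empty state, takes a random number $n$ of samples below $w$, and ends in state $s$, then $\mathbb E g_w(s)\le\iota\,\mathbb En$.*

*Proof.* We may assume that the rule is deterministic and never repeats a sample. Let $y$ be an independent copy of $x^w$. Let $z^t$ be $x^w$ with the first $t$ sampled labels replaced by those of $y$. Given $s$, the labelling $z^n$ has the prior distribution, so
$$
\mathbb Eg_w(s)\le\mathbb E\|F(z^0)-F(z^n)\|_1\le\sum_{t\ge1}\mathbb E\big[1(n\ge t)\,\|F(z^{t-1})-F(z^t)\|_1\big].
$$
The first $t-1$ outcomes determine whether $n\ge t$, and if so which leaf is next. Given these outcomes, $z^{t-1}$ has the prior distribution, and $z^t$ is obtained from it by redrawing that leaf. The $t$th term is therefore at most $\iota\Pr(n\ge t)$. ∎

We need to control the shifts at all nodes of height $j$ at once, and multiplicatively. The proof discounts each sample and multiplies the resulting value functions. Related devices appear in direct product theorems for query complexity (Drucker, 2012; Ben-David and Blais, 2025).

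**Theorem 8.** *Let $F$ be a feature of height $j$ with influence at most $\iota$, and let $\lambda>0$. If a sampling rule starts from the empty state, takes at most $L$ samples anywhere in the tree, and ends in state $s$, then*
$$
\mathbb E\prod_{w\text{ of height }j}\big(1+\lambda g_w(s)\big)\le(1+\lambda\iota)^L .
$$

*Proof.* Put $\beta=1/(1+\lambda\iota)$. Define
$$
W_w(s)=\max\ \mathbb E\big[\beta^n(1+\lambda g_w(s'))\mid s\big],
$$
where the maximum is over rules that start in $s$, take some number $n\ge0$ of samples below $w$, and end in $s'$. This depends only on the part of $s$ below $w$. Stopping at once shows that $W_w\ge1+\lambda g_w\ge1$.

We claim that $W_w(\emptyset)=1$. Take any rule, and halt it independently with probability $1-\beta$ before each sample. The halted rule has expected shift at least $\mathbb E[\beta^ng_w(s')]$. Its expected number of samples is
$$
\mathbb E\sum_{t=1}^n\beta^t=\frac{1-\mathbb E\beta^n}{\lambda\iota}.
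$$
Lemma 7 gives $\lambda\mathbb E[\beta^ng_w(s')]\le1-\mathbb E\beta^n$, which is the claim.

For a node $v$ of height at least $j$, let
$$
\Psi(v,s)=\prod_{w\text{ of height }j\text{ in the subtree of }v}W_w(s). \tag{1}
$$
A sample changes at most one factor. Taking that sample and then continuing optimally is one of the rules in the definition of $W_w$. So each sample multiplies the conditional expectation of $\Psi(v,\cdot)$ by at most $1/\beta$. Thus $\beta^t\Psi(v,s_t)$ is a supermartingale in the number $t$ of samples. Optional stopping, with $v$ the root, proves the theorem. ∎

Over a long game, a player with $M$ samples per move takes far more than $M$ samples in total. If its opponent moves at random, however, old samples quickly lose their value.

Let $v_i$ be the node that play reaches at height $i$. Write $\Pr^\circ$ and $\mathbb E^\circ$ for play in which A always moves uniformly at random, independently of the labels, while B follows a given policy with at most $M$ samples per move. Under $\Pr^\circ$, the posterior given the moves and B's samples is simply the prior with B's sampled labels fixed.

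**Corollary 9.** *Let $F$ be a feature of height $j$ with influence at most $\iota$.*

*(a) Let $j\le J\le h$ and $\lambda\iota M\le1/3$. Let $m$ be the number of B's turns at heights in $(j,J]$, and let $s$ be B's state when play arrives at $v_j$. Then*
$$
\mathbb E^\circ\prod_{w\text{ of height }j\text{ in the subtree of }v_J}\big(1+\lambda g_w(s)\big)\le3e^{\lambda\iota Mm}.
$$

*(b) If $F$ is real-valued, then $|\mathbb E^\circ F(x^{v_j})-\mathbb EF|\le6M\iota$.*

*Proof.* Until play reaches height $J$, follow the potential (1) at the current node and B's current state. It starts at $1$.

A turn of B multiplies its expectation by at most $(1+\lambda\iota)^M\le e^{1/3}<3/2$, because the move itself only discards factors that are at least $1$. For a turn of A, the children $c$ of the current node $v$ satisfy
$$
\sum_c(\Psi(c,s)-1)\le\prod_c\Psi(c,s)-1=\Psi(v,s)-1 .
$$
So a random move divides the expected excess over $1$ by at least $b\ge2$.

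By induction, the expected potential is at most $2$ before each turn of B and at most $3$ after it. In particular it is at most $3$ on arrival at $v_J$. Now hold the node $v_J$ fixed. At most $Mm$ further samples are taken before play arrives at $v_j$, which proves (a).

For (b), take $J=j$ and $\lambda=1/(3M\iota)$. Then (a) gives $\mathbb E^\circ g_{v_j}(s)\le2/\lambda=6M\iota$. ∎

## 4 The trapping policy

We describe the policy for player A. Call a node an **A-node** or a **B-node** according to whose turn it is there. Call it **good** if A wins from it under perfect play, and **bad** otherwise.

An A-node is bad with probability $p$, and a B-node with probability $q$. An internal A-node is bad when all its children are bad. An internal B-node is bad when at least one child is bad.

### 4.1 Choosing among lost moves

**Definition 10.** The **grade** of a leaf is $0$ if it is good and $1$ if it is bad. The grade of an internal A-node is the minimum of its children's grades. The grade of an internal B-node is the sum of its children's grades, truncated at $2$. The **trapping rule** moves from a bad A-node to a uniformly random child of least grade.

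A node has grade $0$ exactly when it is good. The grade is the conspiracy number of McAllester (1988), truncated at $2$: it counts the leaves that would have to change to make the node good.

**Example 1 (Only moves).** At a B-node of grade $1$, one child has grade $1$ and all the others are good, so B has exactly one winning move. If B finds it, the trapping rule leads to another B-node of grade $1$. Hence B must find the only winning move at every remaining turn.

Let $u$ be an A-node of height $j$ in the subtree of $v$. Define $\omega(v,u)=0$ unless every node on the path from $v$ to $u$, inclusive, is bad. Otherwise let $\omega(v,u)$ be the product, over the A-nodes on the path other than $u$, of the probability that the trapping rule follows the path. Note that $\omega(v,u)$ is a function of the grades at height $j$ below $v$.

**Lemma 11.** *There is $\kappa>0$, depending only on $b$, such that:*

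*(a) at an A-node of height at least $2$, each of the three grades has probability at least $\kappa$;*

*(b) the indicator vector of the grade at height $j$ has influence at most $CR^{-j}$;*

*(c) if $u$ is an A-node $2m$ levels below $v$, then $\mathbb E\,\omega(v,u)\le Cb^{-2m}$.*

*Proof.* Let $y_i$ be the probability that a node of height $i$ has grade $1$, given that it is bad. Put $\rho=b/R^2<1$. Then $y_0=1$, and for $i\ge1$,
$$
y_i=\frac{b\,p\,y_{i-1}\,q^{b-1}}{q}=\rho y_{i-1}\ \text{ at B-nodes},\qquad y_i=1-(1-y_{i-1})^b\ \text{ at A-nodes}.
$$
The map $\psi(y)=1-(1-\rho y)^b$ is increasing and concave on $[0,1]$. It satisfies $\psi(0)=0$, $\psi'(0)=b^2/R^2>1$ and $\psi(1)<1$. It therefore has a fixed point $y_*\in(0,1)$ with $\psi'(y_*)\le1$, that is,
$$
(1-\rho y_*)^{b-1}\le R^2/b^2 .
$$
By induction, $y_i\ge y_*$ at A-nodes and $y_i\ge\rho y_*$ at B-nodes. Consequently
$$
\Pr(\text{all }b-1\text{ siblings of a given B-node have grade }2)\le\big(q(1-\rho y_*)\big)^{b-1}\le R/b^2. \tag{2}
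$$

(a) Grade $0$ has probability $q$, and grade $1$ has probability at least $py_*$. Since $y_i\le\rho$ at internal B-nodes, grade $2$ has probability at least $p(1-\rho)^b$.

(b) Redraw a leaf. Let $e_i$ be the probability that the grade of its ancestor at height $i$ switches between $1$ and $2$, so $e_0=0$. Such a switch requires that the ancestor at height $i-1$ either changes value or makes such a switch itself. In the second case its siblings must all have grade $0$ if the parent is a B-node, and all have grade $2$ if the parent is an A-node. By Lemma 2 and (2),
$$
e_i\le R^{-(i-1)}+f_ie_{i-1},
$$
where $f_i$ alternates between $1/R$ and $R/b^2$. Thus $R^ie_i\le R+(Rf_i)R^{i-1}e_{i-1}$. The coefficients $Rf_i$ alternate between $1$ and $R^2/b^2<1$, so $R^ie_i$ is bounded. Every other change of grade is a change of value, which is covered by Lemma 2.

(c) Fix the height $j$ of $u$, and let $\Omega(v)=\sum_u\omega(v,u)$, summed over the nodes of that height. At height $j$ we have $\Omega\le1$. Above height $j$, $\Omega$ is the sum over the children at a B-node, and the average over the children of least grade at an A-node. By induction, $\Omega=0$ at nodes of grade $0$ and $\Omega=1$ at nodes of grade $1$.

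Let $\bar\Omega_i$ be the mean of $\Omega$ at height $i$. An A-node of grade $2$ has only children of grade $2$. Symmetry among these children and (2) give, for A-nodes of height $i>j$,
$$
\bar\Omega_i\le1+\frac R{b^2}\,\bar\Omega_{i-1}=1+\frac Rb\,\bar\Omega_{i-2}.
$$
Hence $\bar\Omega_i\le1/(1-R/b)$. By symmetry, the $b^{2m}$ terms of $\Omega(v)$ have equal means. ∎

### 4.2 The cost of finding traps

The procedure $\mathrm{Solve}(v)$ samples $v$ if it is a leaf. Otherwise it solves the children in order, stopping at the first loss. Its samples determine the value of $v$ and a complete winning strategy from $v$ for the winner.

The procedure $\mathrm{Analyze}(v)$ calls $\mathrm{Solve}(v)$ and then, if $v$ is bad, analyzes every child of $v$. One independent, uniformly random ordering of the children of each node is used throughout the recursion. Repeated samples are counted each time.

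When the analysis finishes, it has solved every node joined to $v$ by a path of bad nodes, together with all children of such nodes. The grades of all these nodes are therefore known. Although this is much more than the value of $v$, it costs only a constant factor more.

**Lemma 12.** *Let $v$ be an A-node of height $i$, and let $n\ge R^i$. There is a nonnegative feature $F$ of height $i$ such that*
$$
\Pr(\mathrm{Analyze}(v)\text{ needs more than }n\text{ samples}\mid x)\le F(x^v),\qquad\mathbb EF\le Ce^{-\delta n/R^i},
$$
*and $F$ has influence at most $C/n$.*

*Proof.* First fix the orderings. Consider three rules for *keeping* a child of a node:

1. always;
2. when all its earlier siblings are wins;
3. when all its siblings are wins.

The expected numbers of children kept are $b$, $R$ and $b/R$. Each is at least $\Lambda=\min(R,b/R)>1$. Assign one rule to each level. Call a node *reached* if every step on its path from $v$ is kept, and let $Z$ be the number of leaves reached. Whether a child is kept is independent of its own subtree. So $\mu=\mathbb EZ$ is the product of the expected numbers kept at the $i$ levels.

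*Tail of $Z$.* Let $Y_k$ be the conditional mean of $Z/\mu$ given the values of all nodes down to depth $k$. It is a sum over the reached nodes of depth $k$. Each contributes at most $\Lambda^{-k}/p$, since each value has probability at least $p$.

Given the values down to depth $k$, the subtrees at that depth are independent. Hence $Y_{k+1}$ is a sum of independent variables in $[0,B_k]$, where $B_k=b\Lambda^{-k}/p$, and their means add up to $Y_k$. For $0\le T\le B_k$ and $0\le aB_k\le1$ we have $e^{aT}\le1+a(1+aB_k)T$. Therefore
$$
\mathbb Ee^{aY_{k+1}}\le\mathbb Ee^{a(1+aB_k)Y_k}.
$$
Put $a_0=1/(4\sum_{k\ge0}B_k)$ and iterate from $Y_i=Z/\mu$, starting with $a=a_0$. The coefficient stays below $2a_0$, because $\prod_k(1+2a_0B_k)\le e^{1/2}<2$. Since $Y_0\le1/p$,
$$
\mathbb Ee^{a_0Z/\mu}\le e^{2a_0/p}\le2. \tag{3}
$$

*Influence of $Z$.* For the corresponding count in a subtree of height $k$, let $\mu_k$ be its mean. Let $\Delta_k$ be the sum, over its leaves, of the expected absolute change when that leaf is redrawn. Then $\Delta_0=0$.

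Redrawing a leaf below a child $c$ does not affect whether $c$ is kept. It affects whether the siblings are kept only if the value of $c$ changes. By independence of the subtrees and Lemma 2,
$$
\Delta_k\le\frac{\mu_k}{\mu_{k-1}}\Delta_{k-1}+b^k\,R^{-(k-1)}\,b\mu_{k-1}.
$$
Dividing by $\mu_k\ge\mu_{k-1}$ and summing a geometric series gives
$$
\Delta_i/b^i\le C\mu R^{-i}. \tag{4}
$$

*Cost of the analysis.* A node is analyzed only if all its proper ancestors up to $v$ are bad. All children of a bad A-node are wins. So every analyzed node is reached under rule 3 at A-nodes and rule 1 at B-nodes.

The leaves sampled by Solve are those reached under rule 2. The calls to Solve at depth $d$ therefore cost at most a count $Z^{(d)}$ that alternates rules 3 and 1 for $d$ levels and then uses rule 2. Its mean is
$$
\mu^{(d)}=(b/R)^{\lceil d/2\rceil}\,b^{\lfloor d/2\rfloor}\,R^{i-d}\le(b/R^{3/2})^dR^i .
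$$
By Lemma 2, $\sum_d\mu^{(d)}\le CR^i$.

The total cost is at most $U=\sum_{d=0}^iZ^{(d)}$. By (3) and convexity, $\mathbb Ee^{\delta U/R^i}\le2$. By (4), the expected change in $U$ on redrawing a leaf, averaged over the leaves, is at most $C$.

Finally, let $F$ be the average of $(2/n)\max(U-n/2,0)$ over the orderings. This dominates the conditional probability that $U>n$, and the exponential moment gives the bound on $\mathbb EF$. A random ordering places any given leaf at a uniformly random position. So the influence of every leaf on $F$ is at most $C/n$. ∎

### 4.3 When to compute

**Definition 13.** Let $H$ be the largest integer with the parity of A's turns such that $R^H\le N$. The **trapping policy** $\sigma_N$ moves uniformly at random above height $H$.

At height $H-2k\ge1$, for $k=0,1,\dots$, if no earlier attempt has succeeded, it makes **attempt** $k$. It runs Analyze at the current node with fresh random orderings, and abandons the run rather than exceed $n_k=2^{-k-1}N$ samples. After a failed attempt it moves uniformly at random.

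After a successful attempt it takes no more samples. It follows the trapping rule while play remains at bad nodes. As soon as play is at a good node, it follows the winning strategy found there by Solve.

The policy takes at most $\sum_kn_k\le N$ samples. Also $R^H>N/R^2$, and
$$
t_k:=n_k/R^{H-2k}\ge\tfrac12(R^2/2)^k, \tag{5}
$$
where $R^2/2>1.3$ by Lemma 2.

## 5 Playing against an arbitrary opponent

We now prove Theorem 4. Let A use $\sigma_N$. By conditioning on B's internal randomness, we may assume that B is deterministic.

Let $C_1\ge1$ be a large constant, chosen below, and let $K$ be the least integer with $(R^2/2)^K\ge C_1\ell$. By (5), $t_K\ge C_1\ell/2\ge1$. Once $C_1$ is fixed we have $K\le C\ln\ell$, so $2^K$, $R^K$ and $b^K$ are all at most $\ell^C$. Constant factors can be absorbed into $\ell^C$, because $\ell\ge2$.

### 5.1 A weaker opponent

*Proof of Theorem 4(a).* Put $r=N/M$. Let $J=H-2K$, the height of attempt $K$. Let $j\ge2$ be the least integer with the parity of A's turns such that $R^j\ge C_2M\ell$, where $C_2\ge1$ is another large constant. Then
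$$
r\ell^{-C}\le R^{J-j}\le r. \tag{6}
$$
If $J\le j$, then $r\le\ell^C$ and the claim is trivial. Otherwise write $J-j=2m$. By (6), $m\le\ln r/(2\ln R)\le2\ell$.

If A loses, then one of the following events occurs.

- $E_1$: attempts $0,\dots,K$ all fail.
- $E_2$: one of these attempts succeeds, and play stays at bad nodes from then until it reaches $v_j$, which is also bad.

We compare the actual play with $\Pr^\circ$. Fix the labels $x$. B's samples and moves are then determined by A's moves. A moves uniformly above height $H$, and has $K$ further turns above height $J$. So every path to height $J$ is at most $b^K$ times as likely in the actual play as under $\Pr^\circ$.

*The event $E_1$.* Let $F$ be the feature of Lemma 12 for height $J$ and $n=n_K$. Attempt $K$ uses fresh orderings, so Corollary 9(b) gives
$$
\Pr(E_1)\le b^K\,\mathbb E^\circ F(x^{v_J})\le b^K\left(Ce^{-\delta t_K}+\frac{CM}{n_K}\right)\le\frac{\ell^C}r, \tag{7}
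$$
provided $C_1$ is large enough that $\delta t_K\ge\ell$.

*The event $E_2$.* Fix $x$ and a path to $v_J$. Consider a continuation to a node $u$ of height $j$ that agrees with B's replies. Under the trapping rule, the probability that play follows this continuation, with all its nodes bad, is $\omega(v_J,u)$. Under $\Pr^\circ$ the continuation has probability $b^{-m}$. Hence
$$
\Pr(E_2)\le b^{K+m}\,\mathbb E^\circ\omega(v_J,v_j). \tag{8}
$$
On the right-hand side, A's moves no longer carry any information about the labels.

Under $\Pr^\circ$, condition on the moves and on B's state $s$ at arrival at $v_j$. The grades of the nodes $w$ of height $j$ below $v_J$ remain independent. Let $g_w(s)$ be the shift of the indicator vector of the grade at $w$. By Lemma 11(a), the posterior probability of each grade at $w$ is at most $1+g_w(s)/\kappa$ times its prior probability.

The quantity $\omega(v_J,v_j)$ is a nonnegative function of these grades. By Lemma 11(c), its conditional mean is therefore at most
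$$
Cb^{-2m}\prod_w\big(1+g_w(s)/\kappa\big). \tag{9}
$$
Apply Corollary 9(a) with $\lambda=1/\kappa$ and with $\iota=CR^{-j}$ from Lemma 11(b). For $C_2$ large enough, $\lambda\iota M\le1/(3\ell)$. The product in (9) then has mean at most $3e^{m/(3\ell)}\le3e^{2/3}$. Since $b=R^{2\gamma}$, equations (8) and (6) give
$$
\Pr(E_2)\le Cb^Kb^{-m}=Cb^KR^{-\gamma(J-j)}\le\ell^Cr^{-\gamma}.
$$
Adding (7), and using $\gamma<1$, completes the proof. ∎

### 5.2 A stronger opponent

A stronger opponent has two resources. It may secure a won position early, and it may steer toward positions that are unusually expensive for A to analyze. We bound each in turn.

*Proof of Theorem 4(b).* Put $r=M/N$, and define
$$
j=\max(H-2K,0),\qquad I=\min\big(h,\lceil\log_R(12M/p)\rceil\big).
$$
Then $I\ge\max(H,j)$ and $I-j\le\log_Rr+2K+C$. Let $m\le(I-j+1)/2$ be the number of A's turns at heights in $(j,I]$.

Work under $\Pr^\circ$. Let $G$ be the event that $v_I,\dots,v_j$ are all good. If $j\ge1$, let $E$ be the event that $\mathrm{Analyze}(v_j)$, with fresh orderings, needs more than $n_K$ samples. If $j=0$, let $E$ be empty.

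Couple the actual play to this one by using the same random moves for A, and the same orderings for attempt $K$. The two plays agree until the first successful attempt. On $G\setminus E$, either an attempt succeeds at a good node or play reaches a good leaf. In both cases A wins. It therefore suffices to bound $\Pr^\circ(G)-\Pr^\circ(E)$ from below.

*The event $G$.* By Lemma 2 and Corollary 9(b), the node $v_I$ is good with probability at least $p-6MR^{-I}\ge p/2$ if $I<h$. If $I=h$, it is good with probability at least $p$. From a good node, every move of B leads to a good node, and a random move of A does so with probability at least $1/b$. So
$$
{\Pr}^\circ(G)\ge(p/2)\,b^{-m}. \tag{10}
$$

*The event $E$.* Suppose $j\ge1$, and let $F$ be the feature of Lemma 12 for height $j$ and $n=n_K$. For a large constant $C_3\ge1$, put
$$
D=\lceil\log_b(C_3M/n_K)\rceil,\qquad J=\min(h,I+2D).
$$
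Let $S$ be the feature of height $J$ that sums $F$ over all subtrees of height $j$. Each leaf affects only one term, so $S$ has influence at most $C/n_K$. By Corollary 9(b),
$$
\mathbb E^\circ S(x^{v_J})\le Cb^{J-j}e^{-\delta t_K}+\frac{CM}{n_K}\,1(J<h).
$$
The second term is absent when $J=h$, because $v_J$ is then the root.

Given $x$ and the play down to $v_J$, any particular node of height $j$ is reached with probability at most $b^{-m}$. If $J<h$, then A has $D$ more random moves, and the bound improves to $b^{-m-D}$. Therefore
$$
{\Pr}^\circ(E)\le\mathbb E^\circ F(x^{v_j})\le b^{-m}\left(Cb^{J-j}e^{-\delta t_K}+\frac C{C_3}\right). \tag{11}
$$
The constants $C$ and $\delta$ here do not depend on $C_1$ or $C_3$.

Choose $C_3$ so that the second term in parentheses is at most $p/8$. Then $J-j\le C(\ell+K)$, with $C$ still independent of $C_1$. By (5) and the choice of $K$, we have $K\le C\ln(2t_K)$, $\ell\le2t_K/C_1$ and $t_K\ge C_1$. The first term in parentheses is thus at most
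$$
C\exp\big(Ct_K/C_1+C\ln(2t_K)-\delta t_K\big),
$$
which is at most $p/8$ when $C_1$ is large enough.

Combining (10) and (11), A wins with probability at least
$$
(p/4)\,b^{-m}\ge(p/4)\,R^{-\gamma(I-j+1)}\ge\ell^{-C}r^{-\gamma}.\qquad∎
$$

## 6 Minimax regret is not enough

In a selection problem whose utilities are minimax values, all moves from a lost position are equally good. Once the loss has been proved, further computation has no value. We can measure what this view gives up.

Let $\sigma_N^0$ be the same policy as $\sigma_N$, except that at a bad node it moves uniformly among *all* children. After a successful attempt, both policies have zero minimax regret at every move.

**Theorem 14.** *Let $N\ge M$ and $h\ge\log_RN$. The largest probability with which an opponent taking at most $M$ samples per move can defeat $\sigma^0_N$ lies between $\delta(M/N)^{1/2}$ and $\ell^C(M/N)^{1/2}$.*

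*Proof.* Consider a fixed path whose lowest node is bad, and move up the path. Each B-node above a bad node is automatically bad. Each A-node above a bad node is bad exactly when its other $b-1$ children are wins. This has probability $1/R$, independently of everything lower on the path.

For the upper bound, repeat Section 5.1 with $\omega(v,u)$ replaced by $b^{-m}$ times the indicator that the whole path is bad. This is again a function of the grades at height $j$, and its mean is $b^{-m}pR^{-m}$. Equations (8) and (9), with this mean in place of $Cb^{-2m}$, give
$$
\Pr(E_2)\le Cb^KR^{-m}\le\ell^C(M/N)^{1/2}.
$$
The bound (7) is unchanged.

For the lower bound, let $j\ge1$ be the greatest height of a turn of B with $R^j\le M/4$, or let $j=0$ if there is none. In either case $R^j\ge M/(4R^2)$. Let B move uniformly at random above height $j$. If $j\ge1$, it then runs Solve with at most $M$ samples, and follows a winning strategy if it finds one.

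Solve takes $R^j$ samples on average. By Markov's inequality, a fixed node of height $j\ge1$ is both bad and solved within the budget with probability at least $q-1/4$. A leaf is bad with probability at least $p$.

Put $I=\lfloor\log_RN\rfloor\ge\max(H,j)$. The policy $\sigma_N^0$ moves uniformly above height $I$, and also at every bad node. So, down to height $j$, we can couple the play with a uniformly random path for as long as the nodes from height $I$ on are bad. By the first paragraph, B wins with probability at least
$$
\min(p,\,q-\tfrac14)\,R^{-\lceil(I-j)/2\rceil}\ge\delta(M/N)^{1/2}.\qquad∎
$$

To hold its losing probability to $\varepsilon$ against every opponent with budget $M$, the policy $\sigma^0_N$ thus needs a budget ratio of about $\varepsilon^{-2}$. The trapping policy needs about $\varepsilon^{-1/\gamma}$, which is $\varepsilon^{-1.39}$ in a binary tree.

## 7 Conclusion

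We have posed the selection of computations as a game between two limited players, and determined its value in Pearl's model up to factors polylogarithmic in the budget ratio. The winning odds follow a power law with exponent $\ln b/(2\ln R)$. No rule for selecting, reusing or redistributing samples improves this exponent. The policy that attains it uses computations that have no value under minimax regret, and removing its traps lowers the exponent to $1/2$.

Several questions remain. We have not determined whether the logarithmic factors are necessary. Our budgets are hard limits, and a cost per sample would call for a version of Theorem 4(a) against opponents that are limited only in expectation. Most importantly, Pearl's game has independent leaves and no informative evaluation function, so our results do not by themselves explain the slopes measured in chess or Go. Finding the exponent when nearby positions have correlated values is the natural next step.
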